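\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\calu}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smce}{\mathrm{smCE}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\CEp}{\mathrm{CE}_{\mathrm{pop}}}
\newcommand{\slope}{\mathrm{slope}}
\newcommand{\dbin}{\mathrm{dBin}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{$L_2$-Regularized Least Squares Pays in Accuracy\\ for Guaranteed Smooth Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
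\maketitle

\begin{abstract}
Regularized risk minimization has been proposed as a way to obtain calibrated probabilities without post-hoc correction, but it is not known how much accuracy such a guarantee costs. We determine this cost for kernel ridge regression (KRR), optimizing over all kernels and regularization coefficients. We first prove that the worst-case smooth calibration error of KRR over all labelings equals, up to universal constants, its distance to the nearest fixed histogram binning. We then find the optimal excess risk over a Sobolev class of order $\beta$ on a $d$-dimensional grid of $n$ points, subject to calibration error at most $\eps$ for every label distribution. The rate has three regimes. For $\eps\ge n^{-1/(d+2)}$ it is the classical rate multiplied by $\eps^{-2d(\beta-1)/(2\beta+d)}$, and it is attained by adding a binning kernel to a Sobolev kernel. For the smoothness class of the Laplace kernel, calibration is free only in dimension one. In higher dimensions, post-hoc binning outperforms every kernel with the same guarantee by a power of $n$.
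\end{abstract}

\section{Introduction}
A probabilistic classifier is calibrated if the label is positive with frequency $v$ among the inputs on which it predicts $v$. In practice, this property is usually obtained by a second step after training, such as histogram binning~\cite{ZE}. A recent line of theory asks whether training alone can deliver it. B{\l}asiok et al.~\cite{When} related the smooth calibration error (CE) to the loss that Lipschitz post-processing can save, and Fujisawa and Futami~\cite{FF} carried this idea to $L_2$-regularized empirical risk minimization (ERM). Their main argument needs the hypothesis class to be closed under such post-processing. They point out that closure holds for the Laplace kernel on $\real$, but fails on $\real^d$ for $d>1$ and for the Gaussian kernel.

This leaves two gaps: (1) a sufficient condition does not tell us which kernels actually guarantee calibration; and (2) a calibration guarantee says nothing about accuracy, since predicting the mean label is already calibrated. We therefore ask the following question. \emph{If the kernel and the regularization coefficient can be designed freely, how accurate can kernel ridge regression (KRR) be while remaining calibrated for every label distribution?} Accuracy is measured on a smoothness class. Calibration is required outside that class as well, where it no longer follows from accuracy.

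We first identify the kernels that qualify. The worst-case training smooth CE of KRR is equivalent to its distance from binning on a partition that does not depend on the labels (Theorem~\ref{thm_structure}). The constants do not depend on the kernel, the inputs, the sample size, or the number of bins. We then extend this characterization to the population smooth CE (Theorem~\ref{thm_pop} and Corollary~\ref{cor_iid}).

We use the characterization to answer the question for Sobolev classes under a fixed design, with matching upper and lower bounds (Theorem~\ref{thm_price}). For smoothness $\beta>1$, no sequence of kernels is both rate-optimal and asymptotically calibrated in the worst case. Once the tolerance reaches $n^{-1/(d+2)}$, all benefit of smoothness beyond the first derivative is lost. Post-hoc binning can avoid this loss (Proposition~\ref{prop_posthoc}). In high dimensions the cost is exponential, even for linear targets (Corollary~\ref{cor_cube}).

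In summary, the distinction between $d=1$ and $d>1$ observed in~\cite{FF} reflects a statistical obstruction that no choice of kernel removes.

\section{Preliminaries}
Let $\mu$ be a probability measure on the input space $\calx$. It is either the input distribution or the uniform distribution on $n$ distinct training inputs. The inner product $\ip{\cdot}{\cdot}$ and the norms $\|\cdot\|_p$ refer to $\mu$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if both directions hold. Constants are universal, except in Section~\ref{sec_price} and its proofs, where they may depend on $d$ and $\beta$.

\subsection{Binary Classification with KRR}
Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space (RKHS) $\mathcal H$ and $k(x,x)\le\Lambda$. Let $y:\calx\to[0,1]$ give either the labels or their conditional probabilities. KRR returns the function $f=g+b$ that minimizes
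\[
\|y-g-b\|_2^2+\lambda\|g\|_{\mathcal H}^2\qquad\text{over }g\in\mathcal H,\ b\in\real .
\]
The solution is $f=Hy$ for a linear operator $H$ that fixes constants. On mean-zero functions, $H=K(K+\lambda I)^{-1}$, where $K$ is the compression of the integral operator of $k$ to that subspace. In particular, $\tr H^2\le\tr H\le1+\Lambda/\lambda$.

\begin{definition}[Smoother]
A smoother is a compact self-adjoint operator $H$ on $L^2(\mu)$ with $0\preceq H\preceq I$ and $H1=1$.
\end{definition}
Our lower bounds hold for all smoothers. They therefore also cover least squares on any feature map and early-stopped kernel gradient flow for the squared loss, each with a fitted intercept.

\subsection{Calibration Metrics and Binning}
We denote by $\bar f$ the function $f$ clipped to $[0,1]$, and by $\mathrm{Lip}_1$ the set of $1$-Lipschitz maps from $[0,1]$ to $[-1,1]$.
\begin{definition}[Smooth CE~\cite{KF,Unify}]
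The smooth CE of $f$ against $y$, and its worst case for a smoother $H$, are
\[
\smce(f,y):=\sup_{h\in\mathrm{Lip}_1}\ip{h(\bar f)}{y-\bar f},\qquad
\CE(H):=\sup_{y:\calx\to\{0,1\}}\smce(Hy,y).
\]
We define $\slope(H)$ like $\CE(H)$, but with the single test function $h(z)=z-1/2$.
\end{definition}
For each $h$, the map $f\mapsto\ip{h(\bar f)}{y-\bar f}$ is $2$-Lipschitz in $L^1(\mu)$. Hence
\begin{equation}\label{eq_lip}
|\smce(f,y)-\smce(f',y)|\le2\|f-f'\|_1 .
\end{equation}

For a finite partition $\Pi$ of $\calx$ into $\#\Pi$ cells, the \emph{binning operator} $P_\Pi$ replaces a function by its average on each cell. It satisfies $\smce(P_\Pi y,y)=0$ for every $y$.
\begin{definition}[Distance to binning]
\[
\dbin(H,\Pi):=\sup_{y:\calx\to[0,1]}\|Hy-P_\Pi y\|_1,\qquad \dbin(H):=\inf_\Pi\dbin(H,\Pi).
\]
\end{definition}
Note the order of the quantifiers: one partition must serve all labelings.

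A small $\lambda$ does not by itself make $\CE(H)$ small. Take $k(x,x')=e^{-|x-x'|}$, any $\lambda<1/2$, and $\mu$ uniform on $\{0,t\}$ with $1-e^{-t}=2\lambda$. Then $K=\lambda$, so the labels $(0,1)$ produce the predictions $(1/4,3/4)$, and $\CE(H)\ge1/16$. The kernel bounds in~\cite[Corollary~3 and Theorem~7]{FF} tend to $\sqrt\lambda$ for the exact minimizer as $n\to\infty$, so they require an additional assumption on the distribution. We do not use them.

\section{The Price of Calibration under Regularized ERM}
We first characterize the worst-case smooth CE for an arbitrary kernel (Section~\ref{sec_structure}). We then derive its cost for smooth targets (Section~\ref{sec_price}) and for linear targets in high dimensions (Section~\ref{sec_cube}). Complete proofs are in Appendix~\ref{app}.

\subsection{Smooth CE Analysis for an Arbitrary Kernel}\label{sec_structure}
\textbf{Analysis of the training smooth CE:}
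When $\mu$ is the empirical measure, $\CE(H)$ is the best bound on the training smooth CE that holds for all labelings. The following theorem determines it.
\begin{theorem}\label{thm_structure}
There is a universal constant $C$ such that every smoother $H$ on every probability space satisfies
\[
\slope(H)\le\CE(H)\le2\,\dbin(H)\le C\,\slope(H).
\]
\end{theorem}
\begin{proof}[Proof outline]
Only the last inequality requires work. The slope test shows that $H$ is nearly idempotent and nearly preserves positivity, on average over the inputs. Consequently, the bounded functions that $H$ nearly reproduces are nearly closed under products and smooth post-processing.

We then build the bins in order of size. At each step we select the smallest uncovered set that $H$ roughly reproduces, and we replace it by a locally optimal set. Closure under products, applied with random signs, lets us compare all the selected sets at once with a better family. This keeps the total error independent of the number of steps. Finally, no bin contains a small subset that $H$ reproduces, which forces $Hy$ to be nearly constant on the bins.
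\end{proof}
The theorem is a converse to the closure assumption of~\cite{When,FF}. Guaranteed calibration forces approximate closure, and for a smoother this in turn forces binning. The theorem also shows that, in the worst case, one linear test detects miscalibration as well as all Lipschitz tests do, up to a constant.

\textbf{Analysis of the population smooth CE:}
Fix $n$ inputs and let the labels $Y_i\sim\mathrm{Ber}(p_i)$ be independent. The worst-case smooth CE against fresh labels is
\[
\CEp(H):=\sup_{p\in[0,1]^n}\Ex\,\smce(HY,p).
\]
\begin{theorem}\label{thm_pop}
Every smoother on $n$ equally weighted inputs satisfies
\[
\CEp(H)\asymp\dbin(H)+\frac{\tr H^2}{n}+\frac1{\sqrt n}.
\]
\end{theorem}
This is a two-sided bias--variance decomposition for calibration, in which the bias is the distance to binning. For random inputs, the characterization holds up to an estimation term.
\begin{corollary}\label{cor_iid}
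Let $\hat f$ be KRR trained on $n$ i.i.d.\ pairs with $X\sim\mu$ and $Y\mid X\sim\mathrm{Ber}(\eta(X))$. Let $H$ be the smoother of $(k,\lambda,\mu)$ and put $\zeta:=\sqrt{(1+\Lambda/\lambda)/n}$. For universal constants $c,C>0$,
\[
c\,\dbin(H)-C\zeta\le\sup_{\eta:\calx\to[0,1]}\Ex\,\smce(\hat f,\eta)\le2\,\dbin(H)+C\zeta .
\]
\end{corollary}

\subsection{Optimal Accuracy of Calibrated KRR}\label{sec_price}
Let the inputs be the grid $\{0,1/\ell,\dots,(\ell-1)/\ell\}^d$ in the torus, with $\ell\ge3$ odd and $n=\ell^d$. The characters $\chi_\xi(x)=e^{2\pi i\xi\cdot x}$ with $\xi\in\Xi:=\{\xi\in\mathbb Z^d:|\xi|_\infty<\ell/2\}$ form an orthonormal basis. The Sobolev class of order $\beta$ is
\[
\mathcal P_\beta:=\{p\in[0,1]^n:|p|_\beta\le1\},\qquad |p|_\beta^2:=\sum_{\xi\in\Xi}|\xi|^{2\beta}|\ip{p}{\chi_\xi}|^2 .
\]
We study the smallest excess squared loss that is compatible with a calibration guarantee:
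\[
R_n(\eps):=\inf_{(k,\lambda):\ \CEp(H)\le\eps}\ \sup_{p\in\mathcal P_\beta}\Ex\|\overline{HY}-p\|_2^2 .
\]
By Theorem~\ref{thm_pop}, the constraint can be met only if $\eps\gtrsim n^{-1/2}$.
\begin{theorem}\label{thm_price}
Let $\beta\ge1$ and $\beta>d/4$. There is $C_0=C_0(d,\beta)$ such that, for $C_0n^{-1/2}\le\eps\le1$,
\[
R_n(\eps)\asymp r_n(\eps):=
\begin{cases}
n^{-\frac{2\beta}{2\beta+d}}\,\eps^{-\frac{2d(\beta-1)}{2\beta+d}} & \text{if }\eps\ge n^{-\frac1{d+2}},\\[3pt]
n^{-\frac2{d+2}} & \text{if }n^{-\frac2{d+2}}\le\eps\le n^{-\frac1{d+2}},\\[3pt]
(n\eps)^{-\frac2d} & \text{if }\eps\le n^{-\frac2{d+2}}.
\end{cases}
\]
The lower bound holds for all smoothers.
\end{theorem}
At $\eps=1$ we recover the classical rate $n^{-2\beta/(2\beta+d)}$. The third regime is nontrivial only for $d\ge3$.

The optimal kernels are explicit. Let $\Pi_m$ split each axis into $m$ runs of consecutive points, of lengths as equal as possible. In the first regime, the rate is attained for suitable $1\le\omega\le m$ by
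\begin{equation}\label{eq_kernel}
k(x,x')=\sum_{\xi\in\Xi\setminus\{0\}}\Big(\frac{\omega}{|\xi|}\Big)^{2\beta}\chi_\xi(x-x')+\sum_{A\in\Pi_m}\frac{\one_A(x)\one_A(x')}{\mu(A)},\qquad\lambda=\frac\omega m .
\end{equation}
The second sum keeps the fit within $O(\lambda)$ of a binning for every labeling. The first sum restores the variation of smooth targets inside the bins. In the other two regimes, the second sum alone suffices.

We now specialize to $\beta=(d+1)/2$, the Sobolev order of the RKHS of the Laplace kernel. Table~\ref{tab} summarizes the rates.

\begin{table}[t]
\centering
\caption{The order of $R_n(\eps)$ for the smoothness class of the Laplace kernel.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Input dimension & No guarantee & $\eps=n^{-1/(d+2)}$ & $\eps=C_0n^{-1/2}$\\
\midrule
$d=1$ & $n^{-2/3}$ & $n^{-2/3}$ & $n^{-2/3}$\\
$d>1$ & $n^{-(d+1)/(2d+1)}$ & $n^{-2/(d+2)}$ & $n^{-1/d}$\\
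\bottomrule
\end{tabular}
\end{table}

\textbf{When $d=1$:}
Calibration is free. A single kernel attains both the optimal risk and the optimal worst-case smooth CE.

\textbf{When $d>1$:}
In the first regime, the guarantee multiplies the risk by $\eps^{-d(d-1)/(2d+1)}$. Every vanishing tolerance therefore changes the rate.

\textbf{Comparison with recalibration:}
The cost arises because the bins of a smoother cannot depend on the labels. A standard counting argument shows that the cost almost disappears if we bin the predictions of a trained model.
\begin{proposition}\label{prop_posthoc}
Let $1<\beta\le d$ and $\delta_*:=(\log n/n)^{\beta/(2\beta+d)}$. Least squares followed by histogram binning of its predictions, on the same sample, gives a predictor $\tilde f$ with
\[
\sup_{p\in[0,1]^n}\Ex\,\smce(\tilde f,p)\lesssim\delta_*,\qquad
\sup_{p\in\mathcal P_\beta}\Ex\|\tilde f-p\|_2^2\lesssim\delta_*^2 .
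\]
\end{proposition}
Since $\delta_*=o(n^{-1/(d+2)})$, Theorem~\ref{thm_price} shows that every KRR estimator with the same calibration guarantee has risk $\gtrsim n^{-2/(d+2)}$. This exceeds $\delta_*^2$ by a power of $n$.

\subsection{Linear Targets in High Dimensions}\label{sec_cube}
Because Theorem~\ref{thm_structure} is dimension-free, it remains informative at a constant tolerance as $d$ grows.
\begin{corollary}\label{cor_cube}
There is a universal $c>0$ with the following property. Let $\mu$ be uniform on $\{0,1\}^d$, and let $H$ be a smoother with $\CE(H)\le c$ and $\|Hx_j-x_j\|_1\le1/20$ for every coordinate function $x_j$. Then $\tr H^2\ge2^{d/2}/5$. For KRR, this implies $1+\Lambda/\lambda\ge2^{d/2}/5$.
\end{corollary}
Without the calibration requirement, linear regression reproduces all coordinates with $\tr H^2=d+1$.

\section{Related Work}
\textbf{Theoretical guarantees for calibration:}
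The closest work is~\cite{FF}, which builds on~\cite{When}. Other sufficient conditions concern loss minimizers over large networks~\cite{Multi} and gradient methods under margin assumptions~\cite{FN}. These results are upper bounds for given model classes. To our knowledge, neither a two-sided estimate valid for every kernel nor the resulting optimal rate was known.

\textbf{Recalibration and binning:}
Gupta et al.~\cite{GPR} showed that distribution-free calibration, in a strong conditional sense, requires a coarse partition of the inputs. Gavrilopoulos and Ziegel~\cite{GZ} note that exactly in-sample calibrated procedures average the labels over bins. In both cases the bins are level sets of the fitted predictor. The analogous statement for the smooth CE would be weak, since every predictor is close to one with few values. Theorem~\ref{thm_structure} instead produces one partition for all labelings. The trade-off between calibration and sharpness within binning is analyzed in~\cite{SSH}, and distribution-free guarantees for isotonic recalibration appear in~\cite{RBRS}.

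\textbf{Stability of conditional expectations:}
When $\slope(H)=0$, Theorem~\ref{thm_structure} reduces to the classical fact that contractive projections on $L^1$ that fix constants are conditional expectations~\cite{Douglas,Ando}. Kitaev~\cite{Kitaev} proved a dimension-free structure theorem for completely positive maps that are almost idempotent in the completely bounded norm, by alternating refinement with error reduction. Kun~\cite{Kun} decomposed bounded-degree graphs with an approximate spectral gap into expanders. We borrow his scheme of repeatedly improving a smallest poorly expanding set. Both results assume exact positivity. In contrast, KRR has signed weights, and calibration controls their effect only on average and for one labeling at a time. Lemmas~\ref{lem_boolean}--\ref{lem_partition} handle this difficulty while keeping the error linear. The use of random signs in Lemma~\ref{lem_boolean}(a) is a form of self-correction~\cite{BLR}.

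\section{Conclusion and Limitation}
KRR guarantees a small smooth CE exactly to the extent that it imitates a fixed binning, and this determines the accuracy that the guarantee costs. Our analysis has three limitations. First, the kernel and $\lambda$ may not depend on the labels, and the proof uses linearity and self-adjointness. Cross-validation and kernel logistic regression are therefore not covered. Second, Theorem~\ref{thm_price} concerns a fixed design. The estimation term in Corollary~\ref{cor_iid} is too large to transfer all of its regimes to random inputs. Third, our proof gives a very large constant in Theorem~\ref{thm_structure}, and we have not tried to optimize it.

\appendix
\section{Proofs}\label{app}
\subsection{Proof of Theorem~\ref{thm_structure}}
The first inequality is immediate, and the second follows from Eq.~\eqref{eq_lip}.

For the third, it suffices to treat finite spaces. Indeed, by compactness, for every $\delta>0$ there is a finite partition $\Gamma$ such that $H':=P_\Gamma HP_\Gamma$ is within $\delta$ of $H$ in operator norm. On the cells of $\Gamma$, $H'$ is a smoother with $\slope(H')\le\slope(H)+2\delta$. For any $\Pi$ coarser than $\Gamma$, we have $(H'-P_\Pi)y=(H'-P_\Pi)P_\Gamma y$. The finite case thus gives $\dbin(H)\lesssim\slope(H)+\delta$, and we let $\delta\to0$.

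From now on, $\calx$ is finite and all its points have positive mass. Put $\kappa:=4\,\slope(H)$ and $\calu:=\{v:\|v\|_\infty\le1\}$. Let $[f]$ denote clipping to $[-1,1]$, and let $e_v:=Hv-[Hv]$. Substituting $v=2y-1$ in the definition of the slope gives
\begin{equation}\label{eq_slope}
\ip{v-[Hv]}{[Hv]}\le\kappa\qquad\text{for all }v:\calx\to\{\pm1\}.
\end{equation}
We measure how well $H$ reproduces $f$ by
\[
Q(f):=\ip{f}{f-Hf},\qquad D(f):=\|f-Hf\|_1 .
\]
Both $\sqrt Q$ and $D$ are seminorms that vanish on constants. Moreover,
\[
\|f-Hf\|_2^2\le Q(f)\le\|f\|_2^2,\qquad Q(f)\le\|f\|_\infty D(f).
\]
For a family of sets $\mathcal T=(T_j)$, put $\rho(\mathcal T):=\sum_jQ(\one_{T_j})$. If $\sigma_j$ are independent uniform signs, then $\rho(\mathcal T)=\Ex\,Q(\sum_j\sigma_j\one_{T_j})$.

\begin{lemma}\label{lem_basic}
Let $v\in\calu$, $f:\calx\to\real$, and $s:\calx\to\{\pm1\}$. Then
\begin{enumerate}
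\item[(a)] $\|e_v\|_1+\|e_v\|_2^2+\ip{v}{(H-H^2)v}\le\kappa$;
\item[(b)] $D([Hv])\le4\kappa$;
\item[(c)] $D(|f|)\le2D(f)+4\kappa\|f\|_\infty$;
\item[(d)] $D(s)\le Q(s)+2\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Pointwise, $(v-[Hv])e_v\le0$ and $[Hv]e_v=|e_v|$. Therefore
\[
\ip{v}{(H-H^2)v}=\ip{v-[Hv]-e_v}{[Hv]+e_v}\le\ip{v-[Hv]}{[Hv]}-\|e_v\|_1-\|e_v\|_2^2 .
\]
By Eq.~\eqref{eq_slope}, (a) holds for sign functions. Its left-hand side is convex in $v$, since $|e_v|=(|Hv|-1)_+$ and $H-H^2\succeq0$. Hence (a) holds on $\calu$.

(b) For $u\in\calu$, part (a) and the Cauchy--Schwarz inequality give
\[
\ip{u}{(I-H)[Hv]}=\ip{u}{(H-H^2)v}-\ip{u-[Hu]}{e_v}+\ip{e_u}{e_v}\le\kappa+2\kappa+\kappa .
\]

(c) By scaling, assume $f\in\calu$. If $0\le w\le2$, the negative part of $Hw$ is at most $|e_{w-1}|$. Taking $w=|f|\pm f$ gives $\|(|Hf|-H|f|)_+\|_1\le2\kappa$. The function $|f|-H|f|$ has mean zero, so
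\[
D(|f|)=2\|(|f|-H|f|)_+\|_1\le2D(f)+4\kappa .
\]

(d) Integrate the inequality $|s-Hs|=|1-sHs|\le1-sHs+2|e_s|$.
\end{proof}

\begin{lemma}[Approximate closure]\label{lem_closure}
For $f,g\in\calu$ and $\varphi\in C^2[-1,1]$,
\[
\sqrt{Q(\varphi\circ f)}\le\|\varphi'\|_\infty\sqrt{Q(f)}+C_\varphi\sqrt\kappa,\qquad Q(fg)\lesssim Q(f)+Q(g)+\kappa,
\]
where $C_\varphi$ depends only on $\varphi$.
\end{lemma}
\begin{proof}
Let $u=[Hf]$, so that $\|f-u\|_2^2\le\|f-Hf\|_2^2\le Q(f)$. The function $\varphi(z)$ differs from $\frac12\int_{-1}^1|z-t|\varphi''(t)\,dt$ by an affine function. By Lemma~\ref{lem_basic}(b,c), $D(u)\le4\kappa$ and $D(|u-t|)\le16\kappa$ for $|t|\le1$. Hence $Q(\varphi\circ u)\le\|\varphi\|_\infty D(\varphi\circ u)\le C_\varphi^2\kappa$. The first claim now follows from $\|\varphi\circ f-\varphi\circ u\|_2\le\|\varphi'\|_\infty\sqrt{Q(f)}$. For the second, take $\varphi(z)=z^2$ and use $fg=(\frac{f+g}2)^2-(\frac{f-g}2)^2$.
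\end{proof}

\begin{lemma}[Set operations]\label{lem_boolean}
(a) Let $\Pi$ be a partition, let $f\in\calu$ be constant on its cells, and let $S\subseteq\calx$. Then
\[
Q(f)\lesssim\rho(\Pi)+\kappa,\qquad\sum_{A\in\Pi}Q(\one_{S\cap A})\lesssim Q(\one_S)+\rho(\Pi)+\kappa .
\]
(b) Suppose that every point lies in at most $M$ sets of the family $\mathcal T$. Let $\mathcal A$ be a disjoint family in the Boolean algebra generated by $\mathcal T$. Then $\rho(\mathcal A)\le C_1\rho(\mathcal T)+C_M\kappa$, where $C_1\ge1$ is universal and $C_M$ depends only on $M$.
\end{lemma}
\begin{proof}
(a) Let $\sigma=\sum_{A\in\Pi}\sigma_A\one_A$ with independent uniform signs. Then $\Ex Q(\sigma)=\rho(\Pi)$ and $\Ex Q(f\sigma)\le\rho(\Pi)$. Apply Lemma~\ref{lem_closure} to the products $f=(f\sigma)\sigma$ and $\one_S\sigma$, and take expectations.

(b) Let $Z_j$ be independent and equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Put $Z=\sum_jZ_j\one_{T_j}$ and $u=\cos(\pi Z)$. Lemma~\ref{lem_closure}, applied to $Z/M$ and $\varphi(z)=\cos(\pi Mz)$, gives
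\[
\Ex Q(u)\le2\pi^2\Ex Q(Z)+C_M'\kappa=\pi^2\rho(\mathcal T)+C_M'\kappa .
\]
Now $u(x)$ is the product of the independent uniform signs $(-1)^{Z_j}$ over all $j$ with $x\in T_j$. Thus $\Ex[u(x)u(x')]$ is $1$ if $x$ and $x'$ share a cell of the partition $\Gamma$ generated by $\mathcal T$, and $0$ otherwise. It follows that $\Ex Q(u)=\rho(\Gamma)$. Finally, apply (a) to $\Gamma$ and $f=\sum_{A\in\mathcal A}\sigma_A\one_A$, and average over the signs.
\end{proof}

\begin{lemma}[Error reduction]\label{lem_repair}
For every $\alpha>0$ there is $C_\alpha$ such that every disjoint family $\mathcal A=(A_j)$ admits a disjoint family $\mathcal A'=(A_j')$ with
\[
\rho(\mathcal A')\le\alpha\rho(\mathcal A)+C_\alpha\kappa,\qquad\sum_j\mu(A_j\triangle A_j')\le100\rho(\mathcal A)+100\kappa .
\]
\end{lemma}
\begin{proof}
Write $\rho=\rho(\mathcal A)$ and $f_j=H\one_{A_j}$, so that $\sum_j\|f_j-\one_{A_j}\|_2^2\le\rho$. Let $\sigma=\sum_j\sigma_j\one_{A_j}\in\calu$ with independent uniform signs, and let $G=\{\sum_jf_j^2\le5/4\}$. Pointwise,
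\[
\Big(\sum_jf_j^2\Big)^{1/2}=\big(\Ex(H\sigma)^2\big)^{1/2}\le1+(\Ex e_\sigma^2)^{1/2}.
\]
Hence $\Ex e_\sigma^2\ge1/100$ outside $G$, and Lemma~\ref{lem_basic}(a) gives $\mu(G^c)\le100\kappa$.

We first control polynomials of the $f_j$. For $q\ge1$, take independent copies $\sigma^1,\dots,\sigma^q$ of $\sigma$, and put $W=\prod_i[H\sigma^i]$ and $W'=\one_G\prod_iH\sigma^i$. Lemmas~\ref{lem_basic}(b) and~\ref{lem_closure} give $Q(W)\le C_q\kappa$. Outside $G$ we have $|W'-W|\le1$. On $G$,
\[
W'-W=\sum_{i=1}^q\Big(\prod_{a<i}H\sigma^a\Big)e_{\sigma^i}\prod_{a>i}[H\sigma^a],
\]
and by independence each term has pointwise second moment at most $(5/4)^q\,\Ex e_\sigma^2$. Thus $\Ex Q(W')\le C_q'\kappa$. Expanding $W'$ in the orthonormal variables $\sigma^1_{j_1}\cdots\sigma^q_{j_q}$ yields
\[
\sum_jQ(\one_Gf_j^q)\le\sum_{j_1,\dots,j_q}Q(\one_Gf_{j_1}\cdots f_{j_q})=\Ex Q(W')\le C_q'\kappa .
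\]
Consequently, every polynomial $\psi$ with $\psi(0)=0$ satisfies
\begin{equation}\label{eq_poly}
\sum_jQ(\one_G\psi(f_j))\le C_\psi\kappa .
\end{equation}

We now round the $f_j$ to sets. Let $z(t)=\min(|t|,|t-1|)$, so that $\sum_j\|z(f_j)\|_2^2\le\rho$. Divide $[0.8,0.9]$ into $L$ equal intervals. Since $z\ge0.1$ there, the interior $J=(\tau,\tau')$ of one of them satisfies $\sum_j\mu(f_j\in J)\le100\rho/L$.

Let $\theta$ be the continuous function that is $0$ to the left of $J$, $1$ to the right of $J$, and affine on $J$. The function $(\theta(t)-t)/(t(t-1))$ extends continuously to $[-2,2]$, so some polynomial $\psi_0$ approximates it there within $1/L$. Then $\psi(t)=t+t(t-1)\psi_0(t)$ satisfies $\psi(0)=0$ and $|\psi-\theta|\le3z/L$ on $[-2,2]$. We fix one such polynomial in advance for each of the $L$ intervals.

Define $A_j'=G\cap\{f_j>\tau\}$. These sets are disjoint because $2\tau^2>5/4$. Moreover,
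\[
|\one_{A_j'}-\one_G\psi(f_j)|\le3z(f_j)/L+\one\{f_j\in J\}.
\]
By Eq.~\eqref{eq_poly}, $\rho(\mathcal A')\le2C_\psi\kappa+436\rho/L$, and we take $L=\lceil436/\alpha\rceil$. Finally, $|f_j-\one_{A_j}|\ge0.1$ on $G\cap(A_j\triangle A_j')$. Hence $\sum_j\mu(A_j\triangle A_j')\le100\rho+\mu(G^c)$.
\end{proof}

\begin{lemma}[Construction of the bins]\label{lem_partition}
There are a universal $\gamma>0$ and a partition $\Pi$ with $\rho(\Pi)\lesssim\kappa$ such that
\begin{equation}\label{eq_expand}
Q(\one_B)\ge\gamma\mu(B)\qquad\text{whenever }B\subseteq A\in\Pi\text{ and }\mu(B)\le\mu(A)/2 .
\end{equation}
\end{lemma}
\begin{proof}
Set $\alpha=1/(204C_1)$, $\gamma=\alpha/2$, and $M=\lceil2/\alpha\rceil+1$. Suppose that $T_1,\dots,T_{j-1}$ have been chosen. Let $U_j$ be their union, and let $F_j\subseteq U_j$ be the set of points that lie in $M$ of them. If no $S\subseteq U_j^c$ satisfies $Q(\one_S)<\gamma\mu(S)$, stop. Otherwise, let $S_j$ be such a set of smallest measure, and choose
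\[
T_j\in\operatorname*{argmin}_{T\subseteq F_j^c}\big\{Q(\one_T)+\alpha\mu(T\triangle S_j)\big\},\qquad A_j:=T_j\setminus U_j .
\]
Comparison with $T=S_j$ gives $\mu(T_j\triangle S_j)<\mu(S_j)/2$. Hence $0<\mu(A_j)<\frac32\mu(S_j)$, and the process terminates.

Let $\Pi$ consist of the sets $A_j$ and the uncovered remainder, if there is one. Eq.~\eqref{eq_expand} holds in $A_j$ by the minimality of $S_j$, since $\mu(A_j)/2<\mu(S_j)$. It holds in the remainder by the stopping rule.

It remains to bound $\rho(\Pi)$. Write $\mathcal T=(T_j)$ and $\mathcal A=(A_j)$. Every point lies in at most $M$ sets of $\mathcal T$. If $F$ is the set of points that lie in exactly $M$ of them, then
\begin{equation}\label{eq_overlap}
\alpha\sum_j\mu(T_j\cap U_j)\ge\alpha(M-1)\mu(F)\ge2\mu(F).
\end{equation}
Take $\mathcal A'$ from Lemma~\ref{lem_repair}. We compare $T_j$ with the admissible set $A_j'\setminus F_j$. Since $S_j\cap U_j=\emptyset$ and $F_j\subseteq U_j\cap F$, we have
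\begin{align*}
\mu(T_j\triangle S_j)&=\mu(A_j\triangle S_j)+\mu(T_j\cap U_j),\\
\mu((A_j'\setminus F_j)\triangle S_j)&\le\mu(A_j\triangle S_j)+\mu(A_j\triangle A_j'),\\
Q(\one_{A_j'\setminus F_j})&\le2Q(\one_{A_j'})+2\mu(A_j'\cap F).
\end{align*}
Summing the optimality inequalities over $j$, and using that the $A_j'$ are disjoint, gives
\[
\rho(\mathcal T)+\alpha\sum_j\mu(T_j\cap U_j)\le2\rho(\mathcal A')+2\mu(F)+\alpha\sum_j\mu(A_j\triangle A_j').
\]
By Eq.~\eqref{eq_overlap} and Lemmas~\ref{lem_repair} and~\ref{lem_boolean}(b),
\[
\rho(\mathcal T)\le102\alpha\rho(\mathcal A)+C\kappa\le\tfrac12\rho(\mathcal T)+C'\kappa .
\]
The constants are universal because $\alpha$ and $M$ are. Thus $\rho(\mathcal T)\lesssim\kappa$, and Lemma~\ref{lem_boolean}(b) gives $\rho(\Pi)\lesssim\kappa$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm_structure}]
Take $\Pi$ from Lemma~\ref{lem_partition} and write $P=P_\Pi$. Fix $v\in\calu$ and let $u=[Hv]$.

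\emph{Step 1: $H$ nearly preserves bin averages.} Every $f\in\calu$ that is constant on the cells is a convex combination of sign functions that are constant on the cells. Lemmas~\ref{lem_boolean}(a) and~\ref{lem_basic}(d) therefore give
\begin{equation}\label{eq_cellconst}
D(f)\lesssim\kappa\qquad\text{for all such }f.
\end{equation}
For $w\in\calu$, it follows that $\ip{w}{P(v-Hv)}=\ip{(I-H)Pw}{v}\lesssim\kappa$. Together with $\|e_v\|_1\le\kappa$, this gives $\|Pv-Pu\|_1\lesssim\kappa$. Hence
\begin{equation}\label{eq_reduce}
\|(Hv-Pv)-(u-Pu)\|_1\lesssim\kappa .
\end{equation}

\emph{Step 2: $u$ rarely deviates from its median on a bin.} Let $m\in\calu$ equal a median of $u$ on each cell, and let $r=u-m$. Then $|r|\le2$, and $D(r)\lesssim\kappa$ by Lemma~\ref{lem_basic}(b) and Eq.~\eqref{eq_cellconst}. Put $V=\sup_{0<t\le2}t\,\mu(r>t)$, which is finite.

Fix $t\in(0,2]$ and divide $[t/2,t]$ into $L$ intervals of length $a=t/(2L)$. One of them satisfies $\mu(\tau<r<\tau+a)\le2V/(Lt)$. The function
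\[
g=\frac{|r-\tau|-|r-\tau-a|+a}{2a}
\]
takes values in $[0,1]$, and it agrees with the indicator of $S=\{r>\tau\}$ unless $\tau<r<\tau+a$. By Lemma~\ref{lem_basic}(c), $Q(g)\le D(g)\lesssim\kappa/a$. The set $S$ occupies at most half of each cell. Eq.~\eqref{eq_expand} and Lemma~\ref{lem_boolean}(a) thus yield
\[
\gamma\mu(r>t)\le\sum_{A\in\Pi}Q(\one_{S\cap A})\lesssim Q(\one_S)+\kappa\lesssim\frac{L\kappa}{t}+\frac{V}{Lt}.
\]
Therefore $V\le C(L\kappa+V/L)$, and choosing $L=\lceil2C\rceil$ gives $V\lesssim\kappa$. The same argument applies to $-r$, so $\mu(|r|>1/4)\lesssim\kappa$.

Now $u-Pu=r-Pr$. Splitting $r$ according to whether $|r|\le1/4$, and using Eq.~\eqref{eq_reduce}, we obtain for every $v\in\calu$ a decomposition
\begin{equation}\label{eq_split}
Hv-Pv=b_v+z_v,\qquad\|b_v\|_\infty\le\tfrac12,\quad\|z_v\|_1\lesssim\kappa .
\end{equation}

\emph{Step 3: the bound in $L^1$.} Let $w=u-Pu$ and $s=\operatorname{sign}w\in\calu$. Then $|w|\le2$, $Pw=0$, and $D(w)\lesssim\kappa$. Applying Eq.~\eqref{eq_split} to $s$ gives
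\[
\|w\|_1=\ip{w-Hw}{s}+\ip{w}{Hs-Ps}\le C\kappa+\tfrac12\|w\|_1 .
\]
Thus $\|w\|_1\lesssim\kappa$. By Eq.~\eqref{eq_reduce}, $\|Hv-Pv\|_1\lesssim\kappa$ for all $v\in\calu$, so $\dbin(H,\Pi)\lesssim\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_pop}}
We first bound the number of bins.
\begin{lemma}\label{lem_cells}
Every smoother on a finite space admits a partition $\Pi$ with $\dbin(H,\Pi)\le5\,\dbin(H)$ and $\#\Pi\le5\tr H^2$.
\end{lemma}
\begin{proof}
Let $\Gamma$ attain $\delta=\dbin(H)$. A sign function $\sigma$ that is constant on the cells of $\Gamma$ has $Q(\sigma)\le D(\sigma)\le2\delta$, so $\rho(\Gamma)\le2\delta$. The cells with $Q(\one_A)>\mu(A)/2$ therefore have total mass at most $4\delta$. Merging them increases $\dbin(H,\cdot)$ by at most $4\delta$. The normalized indicators $a$ of the other cells are orthonormal and satisfy $\|Ha\|_2\ge\ip{a}{Ha}\ge1/2$. There are thus at most $4\tr H^2$ such cells, and $\tr H^2\ge1$ accounts for the merged one.
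\end{proof}

\emph{Upper bound.} Take $\Pi$ from Lemma~\ref{lem_cells}. By Eq.~\eqref{eq_lip}, it suffices to bound $\Ex\,\smce(P_\Pi Y,p)$. Let $Y_A$ and $p_A$ be the averages on a cell $A$, and put
\[
Z(t)=\sum_{A\in\Pi}\mu(A)(Y_A-p_A)\one\{Y_A>t\}.
\]
Writing $h(z)=h(0)+\int_0^1h'(t)\one\{z>t\}\,dt$ gives $\smce(P_\Pi Y,p)\le|Z(-1)|+\int_0^1|Z(t)|\,dt$. The summands of $Z(t)$ are independent and have second moments at most $\mu(A)/(4n)$. Their means are nonnegative, because the indicator is increasing in $Y_A$. Hence $\Ex|Z(t)|\le\Ex Z(t)+1/(2\sqrt n)$. Moreover, $\Ex Z(-1)=0$ and
\[
\int_0^1\Ex Z(t)\,dt=\sum_A\mu(A)\operatorname{Var}(Y_A)\le\frac{\#\Pi}{4n}.
\]
Thus $\Ex\,\smce(P_\Pi Y,p)\le\#\Pi/(4n)+n^{-1/2}$.

\emph{Lower bound.} Taking $p\in\{0,1\}^n$ gives $\CEp(H)\ge\CE(H)$. Hence both $\dbin(H)$ and $\kappa=4\,\slope(H)$ are $\lesssim\CEp(H)$. Next take $p\equiv1/2$, so that $\sigma=2Y-1$ consists of independent uniform signs. The tests $h(z)=1/2-z$ and $h\equiv\pm1$, together with Lemma~\ref{lem_basic}(a), give
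\[
\smce(HY,p)\ge\tfrac14\|[H\sigma]\|_2^2\ge\tfrac18\|H\sigma\|_2^2-\tfrac\kappa4,\qquad
\smce(HY,p)\ge\tfrac12|\ip{\sigma}{1}|-\tfrac\kappa2 .
\]
We conclude using $\Ex\|H\sigma\|_2^2=\tr H^2/n$ and $\Ex|\ip{\sigma}{1}|\gtrsim n^{-1/2}$.\qed

\subsection{Proof of Corollary~\ref{cor_iid}}
We may assume $\zeta\le1$. By Theorem~\ref{thm_structure} and Eq.~\eqref{eq_lip}, it suffices to show that $\Ex\|\hat f-H\eta\|_1\lesssim\zeta$.

Let $\phi$ be the feature map and $\Ex_n$ the sample mean. Write $H\eta=g+b$ and $\hat f=\hat g+\hat b$, and put $u=\hat g-g$, $a=\hat b-b$, and $\Delta=u+a$. The residual $R=Y-H\eta(X)$ satisfies $\Ex R^2\le1/4$, $\Ex R=0$, and $\Ex[R\phi(X)]=\lambda g$. Hence $Z=\Ex_n[R\phi(X)]-\lambda g$ has $\Ex\|Z\|_{\mathcal H}^2\le\Lambda/(4n)$.

The empirical optimality conditions read $\Ex_n\Delta=\Ex_nR$ and $\Ex_n[\Delta\phi]+\lambda u=Z$. They imply $|a|\le|\Ex_nR|+\sqrt\Lambda\|u\|_{\mathcal H}$ and
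\[
\Ex_n\Delta^2+\lambda\|u\|_{\mathcal H}^2=\ip{Z}{u}_{\mathcal H}+a\,\Ex_nR\le\big(\|Z\|_{\mathcal H}+\sqrt\Lambda|\Ex_nR|\big)\|u\|_{\mathcal H}+(\Ex_nR)^2 .
\]
By Young's inequality, the left-hand side has expectation $\lesssim\zeta^2$.

To pass from the sample to $\mu$, write $\Delta=\ip{w}{\tilde\phi}$ with $\tilde\phi=(\phi,\sqrt\Lambda)$ and $w=(u,a/\sqrt\Lambda)$. Then $\Ex\|w\|^2\lesssim\zeta^2/\lambda+1/(n\Lambda)$. Let $S$ be the supremum over $\|w'\|\le1$ of the absolute difference between the population and sample means of $|\ip{w'}{\tilde\phi}|$. Symmetrization and contraction~\cite[Lemma~6.3 and Theorem~4.12]{LT} give
\[
\Ex S^2\lesssim\Ex\Big\|\frac1n\sum_i\sigma_i\tilde\phi(X_i)\Big\|^2\le\frac{2\Lambda}n .
\]
Therefore $\Ex\|\Delta\|_1\le\Ex\,\Ex_n|\Delta|+\Ex[\|w\|S]\lesssim\zeta+\zeta^2\lesssim\zeta$.\qed

\subsection{Proof of Theorem~\ref{thm_price}}
The function $r_n$ is continuous, nonincreasing, and at most $1$ on $[n^{-1/2},1]$. It changes by a bounded factor when $\eps$ does.

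\textbf{Lower bound.}
Let $H$ be a smoother with $\CEp(H)\le\eps$, and let $\delta^2$ be its worst-case risk over $\mathcal P_\beta$. We may assume that $\delta$ is below a sufficiently small constant.

\emph{Step 1: consequences of accuracy.} Let $p\in\mathcal P_\beta$ take values in $[1/4,3/4]$, and put $Z_i=(HY-p)_i$. The error of the clipped prediction at the $i$th input is at least $\min(|Z_i|,1/4)$. The labels are independent with variances at least $3/16$, so $\Ex Z_i^4\lesssim(\Ex Z_i^2)^2$. The Paley--Zygmund inequality then gives
\[
\frac1n\sum_i\min(\Ex Z_i^2,1)\lesssim\delta^2 .
\]
For $p\equiv1/2$, we have $\Ex Z_i^2=(H^2)_{ii}/4\le1/4$. For $\xi\ne0$, we may also take $p=1/2+u/(4|\xi|^\beta)$, where $u$ is the real or imaginary part of $\chi_\xi$, and use $\Ex Z_i^2\ge(Hp-p)_i^2$. These choices yield
\begin{equation}\label{eq_accuracy}
\tr H^2\lesssim n\delta^2,\qquad\big\|\min(|H\chi_\xi-\chi_\xi|,2)\big\|_1\lesssim\delta|\xi|^\beta\quad(\xi\in\Xi\setminus\{0\}).
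\end{equation}

Let $q=\lceil(4\tr H^2)^{1/d}\rceil\lesssim(n\delta^2)^{1/d}$. Since $\delta$ is small, $q<\ell/2$. Some $\xi\in\{1,\dots,q\}^d$ has $\|H\chi_\xi\|_2\le1/2$, and Eq.~\eqref{eq_accuracy} gives $1\lesssim\delta q^\beta$. Hence $\delta^2\gtrsim r_n(1)$. This proves the lower bound when $\eps$ exceeds a constant, so we may assume that $\eps$ is small as well.

\emph{Step 2: consequences of calibration.} Theorem~\ref{thm_pop}, Lemma~\ref{lem_cells}, and Eq.~\eqref{eq_accuracy} provide a partition $\Pi$ with
\begin{equation}\label{eq_N}
\dbin(H,\Pi)\lesssim\eps,\qquad N:=\#\Pi\lesssim n\min(\delta^2,\eps).
\end{equation}
Since $|P_\Pi\chi_\xi-\chi_\xi|\le2$, it follows that
\begin{equation}\label{eq_resolve}
\|P_\Pi\chi_\xi-\chi_\xi\|_1\lesssim\eps+\delta|\xi|^\beta .
\end{equation}

\emph{Step 3: few bins cannot resolve all waves.} Draw $X$ from $\mu$, and draw $X'$ uniformly from the cell of $X$. Then $\Ex|\chi_\xi(X)-\chi_\xi(X')|\le2\|P_\Pi\chi_\xi-\chi_\xi\|_1$.

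Let $t_0=(2N)^{-1/d}/3$, which is at least $1/\ell$ because $\delta$ is small. A sup-norm ball of radius $t_0$ in the torus has mass at most $(3t_0)^d=1/(2N)$. Summing over the $N$ cells shows that $X'$ lies within $t_0$ of $X$ with probability at most $1/2$. There is thus a coordinate in which the torus distance between $X$ and $X'$ exceeds $t_0$ with probability at least $1/(2d)$.

For $0<t\le1/2$ and every integer $q\ge1$,
\[
\frac1q\sum_{j=1}^q|e^{2\pi ijt}-1|\ge\min(2qt,1/2).
\]
If $qt\le1/2$, this follows from $2\sin(\pi jt)\ge4jt$. Otherwise it follows from $|e^{ix}-1|\ge1-\cos x$ and the Dirichlet kernel bound $\sum_{j=1}^q\cos(2\pi jt)\le1/(4t)$.

Given $\omega\ge1$, take $q=\lfloor\min(\omega,(2N)^{1/d})\rfloor\le\ell/3$. Averaging Eq.~\eqref{eq_resolve} over the frequencies $1,\dots,q$ in the coordinate found above gives
\begin{equation}\label{eq_key}
\min(1,\omega N^{-1/d})\le C(\eps+\delta\omega^\beta)\qquad\text{for all }\omega\ge1 .
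\end{equation}

\emph{Step 4: choice of the frequency.} Take $\omega=\max(1,(\eps/\delta)^{1/\beta})$. The right-hand side of Eq.~\eqref{eq_key} is at most $2C\max(\eps,\delta)<1$. Hence $\omega N^{-1/d}\lesssim\max(\eps,\delta)$.

If $\delta\ge\eps$, then $N^{-1/d}\lesssim\delta$, and Eq.~\eqref{eq_N} gives
\[
\delta^2\gtrsim\max\{n^{-2/(d+2)},(n\eps)^{-2/d}\}\ge r_n(\eps).
\]
If $\delta<\eps$, then $(\eps/\delta)^{1/\beta}\lesssim\eps(n\delta^2)^{1/d}$, which rearranges to
\[
\delta^2\gtrsim n^{-\frac{2\beta}{2\beta+d}}\eps^{-\frac{2d(\beta-1)}{2\beta+d}}.
\]
This is the claim when $\eps\ge n^{-1/(d+2)}$. For smaller $\eps$, it gives $\eps>\delta\gtrsim n^{-1/(d+2)}$, and therefore $r_n(\eps)\lesssim n^{-2/(d+2)}\lesssim\delta^2$.

\textbf{Upper bound.}
For each $\eps\in[n^{-1/2},1]$, we construct a KRR estimator with $\CEp(H)\le C_0\eps$ and risk $\lesssim r_n(\eps)$. Replacing $\eps$ by $\eps/C_0$ then proves the claim. Throughout, we use
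\[
\Ex\|\overline{HY}-p\|_2^2\le\|Hp-p\|_2^2+\frac{\tr H^2}{4n}.
\]

Let $1\le m\le\ell$ and $P=P_{\Pi_m}$. On a path with $a$ points, the sum of squared deviations from the mean is at most $a^2$ times the sum of squared increments. We apply this along each coordinate of each cell, with $a\le2\ell/m$. Tensorization of the variance and the bound $|e^{2\pi ij/\ell}-1|\le2\pi|j|/\ell$ give
\begin{equation}\label{eq_poincare}
\|f-Pf\|_2\lesssim|f|_1/m .
\end{equation}

\emph{The first regime.} Consider Eq.~\eqref{eq_kernel} with $1\le\omega\le m$, so that $\lambda\le1$. Put $|f|_*=\omega^{-\beta}|f|_\beta$. Since $|\xi|^2\le\omega^2(1+(|\xi|/\omega)^{2\beta})$, Eq.~\eqref{eq_poincare} implies
\begin{equation}\label{eq_interp}
\|f-Pf\|_2\lesssim\lambda(\|f\|_2+|f|_*).
\end{equation}
The squared RKHS norm of a sum of kernels is the infimal convolution of the two squared norms. Absorbing the intercept into $s$, we thus have $Hy=s+c$, where $(s,c)$ minimizes
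\[
\|y-s-c\|_2^2+\lambda(|s|_*^2+\|c\|_2^2)\qquad\text{subject to }Pc=c .
\]
Write $r=y-s-c$ and $B^2=|s|_*^2+\|c\|_2^2$. Optimality in $c$ gives $Pr=\lambda c$.

We first bound the distance to binning. For $y\in[0,1]^n$, the pair $(0,Py)$ has objective at most $\|y-Py\|_2^2+\lambda$. On the other hand,
\[
\|r\|_2^2\ge\|(I-P)(y-s)\|_2^2\ge\|y-Py\|_2^2-2\|s-Ps\|_2 .
\]
Hence $\lambda B^2\le\lambda+2\|s-Ps\|_2$. As $\|s\|_2\le1+B$, Eq.~\eqref{eq_interp} gives $\|s-Ps\|_2\lesssim\lambda(1+B)$. Thus $B^2\lesssim1+B$, and so $B\lesssim1$. The identity $Hy-Py=(s-Ps)-\lambda c$ now yields $\dbin(H)\lesssim\lambda$.

Next we bound the bias. For $y=p\in\mathcal P_\beta$, comparison with $(p,0)$ gives $\|r\|_2^2+\lambda B^2\le\lambda\omega^{-2\beta}$. Therefore $\|p-s\|_2=\|r+c\|_2\le2\omega^{-\beta}$ and $|p-s|_*\le2\omega^{-\beta}$. Since $r=(I-P)(p-s)+\lambda c$, Eq.~\eqref{eq_interp} gives $\|Hp-p\|_2\lesssim\lambda\omega^{-\beta}$.

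For the variance, note that the second sum in Eq.~\eqref{eq_kernel} has rank $m^d$, and that $\omega^{2\beta}/\lambda\le m^{2\beta}$. Weyl's inequality and $4\beta>d$ give
\[
\tr H^2\le1+m^d+\sum_{\xi\ne0}\min\{1,(m/|\xi|)^{4\beta}\}\lesssim m^d .
\]

Now let $\eps\ge n^{-1/(d+2)}$ and $\delta=\sqrt{r_n(\eps)}$, so that $\delta\le\eps$. Choose $\omega=(\eps/\delta)^{1/\beta}$ and $m=\lceil\omega/\eps\rceil$. Then $(\omega/\eps)^d=n\delta^2$, which gives $1\le\omega\le m\le\ell$ and $m^d\lesssim n\delta^2$. Also, $\lambda\le\eps$ and $\lambda\omega^{-\beta}\le\delta$. The risk is therefore $\lesssim\delta^2$, and Theorem~\ref{thm_pop} gives $\CEp(H)\lesssim\eps$.

\emph{The other two regimes.} Use only the second sum in Eq.~\eqref{eq_kernel}, with $\lambda=1/n$ and
\[
m=\big\lceil\min\{n^{1/(d+2)},(n\eps)^{1/d}\}\big\rceil .
\]
Then $H$ has rank $m^d$ and is within $1/n$ of $P$ in operator norm. Theorem~\ref{thm_pop} gives $\CEp(H)\lesssim m^d/n+n^{-1/2}\lesssim\eps$. By Eq.~\eqref{eq_poincare} and $|p|_1\le|p|_\beta$, the risk is $\lesssim m^{-2}+m^d/n\lesssim m^{-2}\le r_n(\eps)$.\qed

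\subsection{Proof of Proposition~\ref{prop_posthoc}}
Let $q=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$ and $B=\lceil n^{1/3}\rceil$. Let $f$ be the least squares fit of $Y$ on the frequencies with $|\xi|_\infty\le q$. These span a real space of dimension $M\lesssim q^d$. Let $\hat\Pi$ be the partition into level sets of $\lfloor B\bar f\rfloor$, and set $\tilde f=P_{\hat\Pi}Y$.

The partition is determined by the $nB$ inequalities $f(x_i)\ge j/B$, which are affine in $M$ parameters. It thus takes at most $(nB+1)^M$ values. For a fixed partition $\Pi$ with at most $B+1$ cells, we have $n\|P_\Pi(Y-p)\|_2^2=\sum_AZ_A^2$, where the $Z_A$ are independent, centered, and sub-Gaussian with variance proxy $1/4$. In particular, $\Ex e^{Z_A^2}\le\sqrt2$. Summing the exponential moments over all possible partitions and applying Jensen's inequality gives, for every $p\in[0,1]^n$,
\[
\Ex\|P_{\hat\Pi}(Y-p)\|_2^2\lesssim\frac{M\log n+B}{n}\lesssim\delta_*^2 .
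\]
Here we used $n^{-2/3}\lesssim\delta_*^2$, which holds because $\beta\le d$. The first claim follows from $\smce(\tilde f,p)\le\|P_{\hat\Pi}(Y-p)\|_2$.

For the second claim, $\lfloor B\bar f\rfloor/B$ is constant on the cells, so $\|p-P_{\hat\Pi}p\|_2\le\|p-f\|_2+1/B$. For $p\in\mathcal P_\beta$, we have $\Ex\|p-f\|_2^2\le q^{-2\beta}+M/n\lesssim\delta_*^2$. The triangle inequality finishes the proof.\qed

\subsection{Proof of Corollary~\ref{cor_cube}}
For small enough $c$, Theorem~\ref{thm_structure} and Lemma~\ref{lem_cells} give a partition with $\dbin(H,\Pi)\le1/20$ and $\#\Pi\le5\tr H^2$. Put $q_j=P_\Pi x_j$. Then
\[
\int\min(q_j,1-q_j)\,d\mu\le2\int q_j(1-q_j)\,d\mu=\|x_j-q_j\|_1\le\frac1{10}.
\]
The binary entropy function is concave, and its value at $1/10$ is below half a bit. Hence each coordinate of $X\sim\mu$ has conditional entropy below half a bit given the cell of $X$. Subadditivity of entropy gives $d\le\log_2\#\Pi+d/2$, so $\#\Pi\ge2^{d/2}$.\qed

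\end{document}
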